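\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{{\rm D}}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\cl}{{\rm cl}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\inte}{{\rm int}\,}

\begin{document}

\title[The Polyak convexity principle beyond power type 2]{On the exact order of smoothness in the Polyak convexity principle beyond power type 2}
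\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary: 52A05; Secondary: 46B20, 49J52, 60G46, 90C48.}
\keywords{Polyak convexity principle, modulus of convexity, H\"older smoothness, metric regularity, dyadic martingale, Lagrangian duality}

\begin{abstract}
The Polyak convexity principle holds on Banach spaces with a quadratic modulus of convexity, and it fails for the balls of $L^q$ when $q>2$. We extend it to a class of spaces of power type $q\in(2,4)$, which contains $L^q$ and $W^{m,q}$. If a mapping is smooth of H\"older order $s>q$ and its derivative at a point is onto, then a small ball of radius $\epsilon$ about that point can be enlarged, by a relative amount $O(\epsilon^{q/(q-2)})$, to a closed convex set with closed convex image. The kernel of the derivative need not be complemented. On $L^q$ the exponent $q/(q-2)$ is optimal, and the statement fails for $s=q$. If the sets have to be the balls of one equivalent norm, the critical order for submersions is $q+1-2/q$ instead. An application to constrained optimization is given.
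\end{abstract}

\maketitle

\section{Introduction}

Near a regular point, a smooth mapping is a small perturbation of a linear surjection. Whether it preserves the convexity of a small set depends on a competition between the bending caused by the mapping and the rotundity of the set. Polyak \cite{Poly01} showed that for balls in a Hilbert space rotundity prevails: a ${\rm C}^{1,1}$ mapping whose derivative at $x_0$ is onto sends all small balls centered at $x_0$ to convex sets. He deduced that nonconvex programs restricted to such balls behave like convex ones.

Uderzo \cite[Theorem 3.2]{Uder13} proved the same statement on Banach spaces whose modulus of convexity is of power type $2$. A version for open balls, with an explicit radius, is due to Banakh, Banakh, Plichko and Prykarpatsky \cite{BBPP12}. Later work treats multifunctions \cite{Uder15} and uniformly or strongly convex sets \cite{Ivan20,Uder17}. In \cite{Pryk24} the question is posed for arbitrary convex neighbourhoods in place of balls. In all these results the second-order term of the mapping is absorbed by a quadratic rotundity estimate. No such estimate holds in $L^p$ for $p>2$. Indeed Rei{\ss}ig \cite[Example 3.4]{Reis07}, answering a question of Polyak, showed that the principle fails for the balls of the two-dimensional space $\ell^p_2$.

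This paper determines how much smoothness, and how large a change of the ball, are needed to restore the principle on such spaces. On $L^p$, with $2<p<4$, the answer is as follows. Every mapping of H\"older order $s$ with surjective derivative at $x_0$ admits small convex neighbourhoods of $x_0$ with convex images if and only if $s>p$. The neighbourhoods can be placed between the balls of radii $\epsilon$ and $\epsilon(1+C\epsilon^{p/(p-2)})$, and this exponent is optimal. As in \cite{Uder13}, nothing is assumed about the range space or about the kernel of the derivative. The exponent tends to infinity as $p\downarrow2$, in agreement with the known case $p=2$, where no enlargement is needed. If one asks for a single equivalent norm serving all small radii, a second critical order appears: for submersions it equals $p+1-2/p$.

The proof enlarges the ball by repeatedly adding midpoints, and preimages of midpoints of images. When the kernel is not complemented, these preimages cannot be selected smoothly, and the corrections might accumulate. We therefore keep, with each point, one approximation for each dyadic accuracy, and update it only when its error exceeds that accuracy. Martingale estimates show that updates are rare.

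Some tools are borrowed. The construction of convex control functions as infima over martingales, and the martingale obstruction to their existence, follow Kalton, Konyagin and Vesel\'y \cite[Lemma 2.4]{KKV08}. Counting oscillations by stopping times is familiar from \cite{PiXu88}, and summing local Taylor approximations over scales from rough path theory \cite{Lyon98}. Our counterexamples have a precursor in Zelen\'y's ${\rm C}^{1,1}$ function on $\ell^p$, $p>2$, which is not a difference of continuous convex functions \cite{Zele02}.

Section \ref{sec:2} fixes the setting and proves the martingale estimates. Section \ref{sec:3} contains the main result, Theorem \ref{thm:main}, its variant for a single norm, and the proofs of sharpness. Section \ref{sec:4} applies it to optimization.

\section{Notations and preliminaries}\label{sec:2}

Banach spaces are real, $\ball{x}{r}$ is a closed ball, and $\B=\ball{0}{1}$. For a mapping $F$ we put
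$$
\Delta F(z,h)=\tfrac12\big(F(z+h)+F(z-h)\big)-F(z).
$$
Random objects are defined on $\{-1,1\}^n$ with the uniform probability. The first $k$ coordinates generate the algebra $\F_k$, and $\E_k$ is the corresponding conditional expectation. All processes are adapted. Given $\F_k$, the next increment of a martingale is thus determined up to its sign. The symbol $\E_\eta$ denotes the average over auxiliary independent signs $\eta_k$. In this section, $C$ denotes constants depending only on $\X$ and on the exponents $q,\gamma,\alpha$ fixed below.

\subsection{The class of spaces}

Recall the moduli of convexity and smoothness,
\begin{align*}
\delta_\X(t)&=\inf\{1-\tfrac12\|x_1+x_2\|:\ x_1,x_2\in\B,\ \|x_1-x_2\|\ge t\},\\
\rho_\X(t)&=\sup\{\tfrac12(\|x+u\|+\|x-u\|)-1:\ \|x\|=1,\ \|u\|\le t\}.
\end{align*}
The space $\X$ is {\em UMD} if $\E\|\sum_k\eta_k(M_{k+1}-M_k)\|^3\le C\,\E\|M_n\|^3$ for all $\X$-valued martingales $M$ and all choices of signs.

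\begin{definition}
Let $2<q<4$. A Banach space $\X$ satisfies $({\rm H}_q)$ if, for some $c>0$,
$$
\delta_\X(t)\ge ct^q\quad(0\le t\le2),\qquad \rho_\X(t)\le t^2/c\quad(t\ge0),
$$
and if, in the case $q\ge3$, it is also UMD.
\end{definition}

\begin{example}
For $2<q<4$, the spaces $L^q(\mu)$ and their closed subspaces satisfy $({\rm H}_q)$ (see \cite{LiTz79,Pisi16}). This includes $\ell^q$ and the Sobolev spaces $W^{m,q}$.
\end{example}

For the rest of this section $\X$ satisfies $({\rm H}_q)$. Then $\X$ is reflexive, of type $2$ and of cotype $q$ \cite[Theorem 1.e.16]{LiTz79}. Cotype $q$ and H\"older's inequality give
\begin{equation}\label{cotype}
\sum_{m=1}^N\|u_m\|^2\le CN^{1-2/q}\,\E_\eta\Big\|\sum_{m=1}^N\eta_mu_m\Big\|^2 .
\end{equation}
By \cite{Xu91}, one has $\|x+u\|^q\ge\|x\|^q+\langle x^*,u\rangle+\|u\|^q/C$, where $x^*$ is the derivative of $\|\cdot\|^q$ at $x$. Hence every random vector $\zeta$ satisfies
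\begin{equation}\label{xu}
\E\|\zeta-\E\zeta\|^q\le C\big(\E\|\zeta\|^q-\|\E\zeta\|^q\big).
\end{equation}
Finally, apply the identity $b^3=a^3+3a^2(b-a)+(b+2a)(b-a)^2$ to $a=\|x\|$ and $b=\|x\pm u\|$. The bound on $\rho_\X$ yields
\begin{equation}\label{cube}
\Delta(\|\cdot\|^3)(x,u)\le C(\|x\|+\|u\|)\|u\|^2 .
\end{equation}

\subsection{H\"older smooth mappings}

Write $s>0$ as $s=m+a$, with $m$ an integer and $0<a\le1$. A mapping on an open ball is of class $\C^s$ if its Fr\'echet derivatives of orders $0,\dots,m$ exist and are bounded, and the last one is $a$-H\"older. In particular $\C^2={\rm C}^{1,1}$ and $\C^3={\rm C}^{2,1}$. Its $\C^s$ norm is the largest of these bounds and of the H\"older constant. On the open ball of radius $3$ about the origin this norm is written $\|\cdot\|_s$.

Fix exponents such that
\begin{equation}\label{exponents}
q-2<\gamma<2,\qquad \gamma<1\ \text{ if }q<3,\qquad 1-2/q<\alpha<1.
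\end{equation}
Thus $\gamma\ne1$, and $\X$ is UMD whenever $\gamma>1$. By Taylor's formula,
$$
\Delta F(z,h)-\tfrac12\D^2F(z)[h,h]=\int_0^1(1-t)\,\Delta(\D^2F)(z,th)[h,h]\,{\rm d}t .
$$
Since $\|\Delta(\D^2F)(z,th)\|\le\|\D^2F\|_\gamma\|h\|^\gamma$ and $2+\gamma>q$, it follows that
\begin{equation}\label{taylor}
\|\Delta F(z,h)-\tfrac12\D^2F(z)[h,h]\|\le C\|\D^2F\|_\gamma\|h\|^q,\qquad z\pm h\in2\B .
\end{equation}

\begin{definition}
For $|t|\le1$, let $\Gamma_t$ be a mapping on $\inte3\B$ whose values are bounded bilinear mappings on $\X\times\X$. The family $(\Gamma_t)$ is an {\em admissible curve} if
$$
\|\Gamma_t\|_\gamma\le1,\qquad\|\Gamma_t-\Gamma_{t'}\|_\gamma\le|t-t'|^\alpha ,
$$
and if, when $\X$ is not UMD, it does not depend on $t$.
\end{definition}

Only constant curves are needed for Theorem \ref{thm:main}. The others will come from dilations.

\begin{lemma}\label{lem:dil}
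For $t,t'\in[-1,1]$ one has $\|\Gamma(t\,\cdot)-\Gamma(t'\cdot)\|_\gamma\le C\|\Gamma\|_{\gamma+\alpha}|t-t'|^\alpha$.
\end{lemma}

\begin{proof}
Let $\|\Gamma\|_{\gamma+\alpha}=1$. The uniform bound is clear. Suppose $\gamma<1$, put $a=|t-t'|$ and $b=\|z-z'\|$, and consider
$$
\Gamma(tz)-\Gamma(t'z)-\Gamma(tz')+\Gamma(t'z').
$$
If $\gamma+\alpha\le1$, its norm is at most $C\min(a,b)^{\gamma+\alpha}$. Otherwise, integrating the derivative in $t$ or in $z$ gives the bound $C\min(ab^{\gamma+\alpha-1},ba^{\gamma+\alpha-1})$. Both bounds are at most $Ca^\alpha b^\gamma$. If $\gamma>1$, the derivative of $\Gamma(t\,\cdot)$ is $t\D\Gamma(t\,\cdot)$, and the same argument applies to $\D\Gamma$ with the exponent $\gamma-1$.
\end{proof}

\subsection{Smooth convex control functions}

Let $\G$ be the set of continuous convex functions $g:\X\to\R$ such that $\Delta g(z,h)\le\|h\|^2$ for all $z,h$. For $g\in\G$ and a subgradient $x^*$ at $x$, put
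$$
b_g(x',x)=g(x')-g(x)-\langle x^*,x'-x\rangle\ge0 .
$$
Since $b_g(x+u,x)+b_g(x-u,x)=2\Delta g(x,u)$, the function $g$ is differentiable and the first of the following inequalities holds:
\begin{equation}\label{breg}
b_g(x',x)\le2\|x'-x\|^2,\qquad\|\D g(x')-\D g(x)\|^2\le8\,b_g(x',x).
\end{equation}
The second follows by minimizing over $u$ the right-hand side of
$$
0\le b_g(x'+u,x)\le b_g(x',x)+\langle\D g(x')-\D g(x),u\rangle+2\|u\|^2 .
$$

\begin{lemma}\label{lem:control}
Let $z_0\in\X$ and $\rho>0$. For $1\le m\le N$ let $P_m(z)=B_m+T_m[z-z_0,\cdot,\cdot]$, where $B_m$ is a bilinear form with $\|B_m\|\le1$ and $T_m$ is a trilinear form with $\|T_m\|\le1/\rho$. If $\X$ is not UMD, assume $N=1$ and $T_1=0$. Then there is $g\in\G$ such that
$$
\max_m|P_m(z)[h,h]|\le CN^{1-2/q}\Delta g(z,h)\qquad\text{if }\|z-z_0\|\le\rho,\ \|h\|\le\rho .
$$
\end{lemma}

\begin{proof}
The class $\G$ is invariant under $g\mapsto\rho^2g((\cdot-z_0)/\rho)$, so we may take $z_0=0$ and $\rho=1$.

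Suppose first that $N=1$ and $T_1=0$. As $\X$ has type $2$, every operator $\X\to\X^*$ of norm at most $1$ factors through a Hilbert space, with factors of norm at most $C$ (Kwapie\'n's theorem, see \cite[Proposition 3.2 and Corollary 3.6]{Pisi86}). So $B_1[h,h]$ is an inner product $(Uh\,|\,Vh)$ with $\|U\|,\|V\|\le C$, and a multiple of $\|Uz\|^2+\|Vz\|^2$ serves as $g$.

Now let $\X$ be UMD. The function $\Phi(z,h)=N^{2/q-1}\max_m|P_m(z)[h,h]|$ is convex in $z$ and even in $h$. Given $z$ and finitely many vectors $e_k$, partition the indices into sets $I_m$ according to a maximizing $m$. For suitable signs $\sigma_k$,
\begin{align*}
\sum_{k\in I_m}|P_m(z)[e_k,e_k]|&=\E_\eta P_m(z)\Big[\sum_{I_m}\eta_k\sigma_ke_k,\sum_{I_m}\eta_ke_k\Big]\\
&\le(1+\|z\|)\,\E_\eta\Big\|\sum_{I_m}\eta_ke_k\Big\|^2 .
\end{align*}
By \eqref{cotype}, $\sum_k\Phi(z,e_k)\le C(1+\|z\|)\E_\eta\|\sum_k\eta_ke_k\|^2$. Let $M$ be a martingale with increments $e_k=M_{k+1}-M_k$. The convex function $\Phi(\cdot,e_k)$ is $\F_k$-measurable. Jensen's inequality, H\"older's inequality and the UMD property therefore give a constant $\beta$, independent of $N$ and of the forms, such that
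$$
\E\sum_k\Phi(M_k,e_k)\le\E\sum_k\Phi(M_n,e_k)\le\beta(1+\E\|M_n\|^3).
$$
Define
$$
G(x)=\inf\E\Big[2\beta\|M_n\|^3-\sum_k\Phi(M_k,e_k)\Big],
$$
the infimum being over martingales of any length with $M_0=x$. Then $\beta(\|x\|^3-1)\le G(x)\le2\beta\|x\|^3$. Joining martingales issued from $z+h$ and $z-h$ shows that $\Delta G(z,h)\ge\Phi(z,h)$. Being midpoint convex and locally bounded, $G$ is convex and continuous.

Only martingales with $\E\|M_n\|^3\le1+2\|x\|^3$ matter in the infimum, since the others cost more than the constant one. Translate such a martingale by $\pm u$. By \eqref{cube} and the convexity of $\Phi$ in $z$,
$$
\Delta G(x,u)\le C(1+\|x\|+\|u\|)\|u\|^2 .
$$
On $2\B$ the subgradients of $G$ have norm at most $L=55\beta$. So the convex $L$-Lipschitz function $g_0(x)=\inf_y\{G(y)+L\|x-y\|\}$ agrees with $G$ on $2\B$. Comparison with $y=0$ shows that only $\|y\|\le8$ matters here. Hence $\Delta g_0(x,u)\le\sup_{\|y\|\le8}\Delta G(y,u)\le C\|u\|^2$ for $\|u\|\le1$. For $\|u\|\ge1$ one has $\Delta g_0(x,u)\le L\|u\|^2$. Thus $g=g_0/C$ has the required properties.
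\end{proof}

\subsection{Layered processes}

A {\em schedule} is a random set $S\subseteq\{0,\dots,n-1\}$ such that $\{k\in S\}\in\F_k$ for all $k$. Its {\em expected} cardinality is denoted by $|S|$. In a sum over $i\in S$, the symbol $i^+$ denotes the next element of $S\cup\{n\}$, and the sets $[i,i^+)$ are called the intervals of $S$. The notation $\sum_{k\ge S}$ stands for the sum over $\min S\le k<n$, which is empty if $S$ is. For such $k$, let $S(k)$ be the last element of $S$ not exceeding $k$.

\begin{definition}
A {\em layered process} is a finite sum $\xi_k=\sum_{j\ge0}r^j_k$, $0\le k\le n$, with the following properties.

\noindent$(i)$ $r^0$ is a martingale with values in $\B$. We put $w=1-\|r^0_0\|^q$.

\noindent$(ii)$ For $j\ge1$ one has $\|r^j_k\|\le2^{-j}$ and $r^j_n=0$, and there is a schedule $J_j$ such that
$$
|J_j|\le2^{jq/2}w,\qquad \E_kr^j_{k+1}=r^j_k\ \text{ whenever }k\notin J_j .
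$$
\end{definition}

Such a process takes values in $2\B$. We write
$$
z_k=\E_k\xi_{k+1},\qquad d_k=\xi_{k+1}-z_k,\qquad\Theta(S)=(|S|+w)^{1-2/q}w^{2/q},
$$
and $z_n=\xi_n$. Note that $w\le\Theta(S)$.

\begin{lemma}\label{lem:var}
For every layered process and every schedule $S$,
$$
\E\sum_{i\in S}\big(\|\xi_{i^+}-\xi_i\|^q+\|z_{i^+}-z_i\|^q\big)+\E\sum_k\|d_k\|^q\le Cw .
$$
Consequently, $\E\sum_{i\in S}\|\xi_{i^+}-\xi_i\|^2\le C\Theta(S)$.
\end{lemma}

\begin{proof}
Optional stopping, \eqref{xu} and telescoping give $\E\sum_{i\in S}\|r^0_{i^+}-r^0_i\|^q\le Cw$.

Consider the same sum for $r=r^j$, $j\ge1$. The intervals of $S$ which meet $J_j$ contribute at most $2^q2^{-jq}|J_j|$. The others are intervals of $S\cup J_j$ starting outside $J_j$. On any interval of the latter kind $r$ is a martingale, so
$$
\E_i\|r_{i^+}-r_i\|^q\le C\,\E_i\big(\|r_{i^+}\|^q-\|r_i\|^q\big).
$$
The sum of $\|r_{i^+}\|^q-\|r_i\|^q$ over all intervals of $S\cup J_j$ is nonpositive, because $r_n=0$. Each term with $i\in J_j$ is at least $-2^{-jq}$. Altogether, the sum for $r^j$ has expectation at most $C2^{-jq}|J_j|\le C2^{-jq/2}w$.

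Minkowski's inequality now gives the estimate for $\xi$. Applying it to $S=\{0,\dots,n-1\}$ and using Jensen's inequality, we get $\E\sum_k\|z_k-\xi_k\|^q\le Cw$. The estimates for $z$ and $d$ follow. The last assertion follows from H\"older's inequality.
\end{proof}

The next proof shows where the restriction $q<4$ comes from.

\begin{lemma}\label{lem:gap}
Let $\xi$ be a layered process and $S$ a schedule. For $i\in S$ let $g_i\in\G$ be chosen $\F_i$-measurably. Then
$$
\E\sum_{k\ge S}\Delta g_{S(k)}(z_k,d_k)\le C\Theta(S).
$$
\end{lemma}

\begin{proof}
Subtracting affine functions, assume $g_i(\xi_i)=0$ and $\D g_i(\xi_i)=0$. Put $p_k=\D g_{S(k)}(\xi_k)$. Call a schedule $U\supseteq S$ a refinement if it has the same first element as $S$ and is empty when $S$ is. Let $W$ be the maximum, over the finitely many refinements, of
$$
\E\sum_{i\in U}b_{g_{S(i)}}(\xi_{i^+},\xi_i).
$$
Since $\E_kb_g(\xi_{k+1},\xi_k)=\Delta g(z_k,d_k)+b_g(z_k,\xi_k)$, it suffices to bound $W$. By \eqref{breg}, every refinement $U$ satisfies
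\begin{equation}\label{twovar}
\E\sum_{k\in U\setminus S}\|p_k-p_{U(k-1)}\|^2\le8W .
\end{equation}
Let $U$ attain the maximum. Telescoping gives
$$
W=\E\sum_{i\in S}g_i(\xi_{i^+})-\sum_{j\ge0}I_j,\qquad I_j=\E\sum_{k\ge S}\langle p_{U(k)},r^j_{k+1}-r^j_k\rangle .
$$
The first term is at most $C\Theta(S)$, by \eqref{breg} and Lemma \ref{lem:var}, and $I_0=0$.

Fix $j\ge1$. Let $A$ consist of the first element of $J_j$, if any, in each interval of $U$. Then $A$ is a schedule with $|A|\le|J_j|$, and both $Q=S\cup A$ and $U\cup A$ are refinements. Put $\pi_k=p_{U(Q(k))}$, which is $\F_k$-measurable. For $k\in J_j$ one has $\pi_k=p_{U(k)}$. For $k\notin J_j$ the increment of $r^j$ has conditional mean zero. So $p_{U(k)}$ may be replaced by $\pi_k$ in $I_j$.

On each interval of $S$, the sequence $\pi_k$ starts at $0$ and changes only at elements of $A\setminus S$. Summation by parts on these intervals gives
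\begin{align*}
|I_j|&\le2^{1-j}\,\E\sum_{k\in A\setminus S}\|\pi_k-\pi_{k-1}\|\\
&\le2^{1-j}\,\E\Big[\sum_{k\in A\setminus S}\|p_k-p_{Q(k-1)}\|+2\sum_{k\in A}\|p_k-p_{U(k)}\|\Big].
\end{align*}
Apply the Cauchy--Schwarz inequality, and then \eqref{twovar} to $Q$ and to $U\cup A$. This yields
$$
|I_j|\le C2^{-j}(|J_j|W)^{1/2}\le C2^{-j(1-q/4)}(wW)^{1/2}.
$$
As $q<4$, we obtain $W\le C\Theta(S)+C(wW)^{1/2}$, and hence $W\le C\Theta(S)$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\xi$ be a layered process and $S$ a schedule. For $i\in S$ let $(\Gamma^i_t)$ be an admissible curve with values in bilinear forms, chosen $\F_i$-measurably. Then
$$
\E\sum_{k\ge S}\sup_t\big|\Gamma_t^{S(k)}(z_k)[d_k,d_k]\big|\le C\Theta(S).
$$
\end{lemma}

\begin{proof}
We first treat $\F_i$-measurable families $\Gamma^i_1,\dots,\Gamma^i_N$ with $\|\Gamma^i_m\|_\gamma\le1$, where $N=1$ if $\X$ is not UMD. We claim that
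\begin{equation}\label{finite}
\E\sum_{k\ge S}\max_m\big|\Gamma_m^{S(k)}(z_k)[d_k,d_k]\big|\le CN^{1-2/q}\Theta(S).
\end{equation}
Put $\rho_l=2^{2-l}$ and $S_0=S$. Define $S_l$ forward in time: an index $k\ge\min S$ belongs to $S_l$ if $k\in S_{l-1}$ or $\|z_k-z_{S_l(k-1)}\|>\rho_l$. Then $\|z_k-z_{S_l(k)}\|\le\rho_l$ for all $l\ge0$. Lemma \ref{lem:var} gives $\rho_l^q|S_l\setminus S_{l-1}|\le Cw$. Hence $|S_l|\le|S|+C2^{lq}w$, and
$$
\Theta(S_l)\le C2^{l(q-2)}\Theta(S).
$$
Let $P^l_{k,m}$ be the Taylor polynomial of degree $\lfloor\gamma\rfloor$ of $\Gamma^{S(k)}_m$ at $z_{S_l(k)}$, and let $P^{-1}_{k,m}=0$. Then
$$
\Gamma_m^{S(k)}(z_k)=\sum_{l\ge0}(P^l_{k,m}-P^{l-1}_{k,m})(z_k).
$$
On an interval $[i,i^+)$ of $S_l$, the polynomial $P^l_{k,m}-P^{l-1}_{k,m}$ does not depend on $k$ and is $\F_i$-measurable. For $l\ge1$ its two base points are at most $\rho_{l-1}$ apart. So, for all $l\ge0$, it has the form $B_m+T_m[z-z_i,\cdot,\cdot]$ with $\|B_m\|\le C\rho_l^\gamma$ and $\|T_m\|\le C\rho_l^{\gamma-1}$. Moreover $T_m=0$ if $\gamma<1$. Lemma \ref{lem:control} provides $\F_i$-measurable functions $g_i\in\G$ such that, on this interval,
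$$
\max_m\big|(P^l_{k,m}-P^{l-1}_{k,m})(z_k)[d_k,d_k]\big|\le C\rho_l^\gamma\big(N^{1-2/q}\Delta g_i(z_k,d_k)+\rho_l^{2-q}\|d_k\|^q\big).
$$
The last term covers the case $\|d_k\|>\rho_l$. By Lemma \ref{lem:gap}, applied to $S_l$, and Lemma \ref{lem:var}, the index $l$ contributes at most $CN^{1-2/q}2^{-l(\gamma+2-q)}\Theta(S)$. Since $\gamma>q-2$, summing over $l$ proves \eqref{finite}.

This settles the case of constant curves. In the remaining case $\X$ is UMD. Put $t_l=2^{-l}\lfloor2^lt\rfloor$ and write $\Gamma^i_t=\Gamma^i_{t_0}+\sum_{l\ge1}(\Gamma^i_{t_l}-\Gamma^i_{t_{l-1}})$. As $t$ varies, the term of index $l\ge0$ takes at most $2^{l+2}$ values, each of norm at most $2^{-l\alpha}$. Apply \eqref{finite} to each term. The resulting series converges because $\alpha>1-2/q$.
\end{proof}

\section{The convexity principle beyond power type 2}\label{sec:3}

We begin with the construction of the enlarged ball, at unit scale.

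\begin{proposition}\label{pro:hull}
Let $\X$ satisfy $({\rm H}_q)$, let $\gamma,\alpha$ satisfy \eqref{exponents}, and let $\kappa\ge1$. There are $\theta_0,C>0$ such that the following holds for $0<\theta\le\theta_0$. Let $F$ map a neighbourhood of $3\B$ into a Banach space $\Y$, and let $\mathcal R$ be a family of $\Y$-valued mappings $R(z,h)$, defined for $z\pm h\in2\B$. Suppose that:

\noindent$(i)$ if $x\in2\B$ and $\|y-F(x)\|\le1/\kappa$, there is $x'\in F^{-1}(y)$ with $\|x'-x\|\le\kappa\|y-F(x)\|$;

\noindent$(ii)$ $F$ is twice differentiable and $\|\D^2F\|_\gamma\le\theta$;

\noindent$(iii)$ there is an admissible curve $(\Gamma_t)$, with values in bilinear mappings into $\Y$, such that for all $R\in\mathcal R$ and $\|y^*\|\le1$,
$$
|\langle y^*,R(z,h)\rangle|\le\theta\Big(\sup_t|\langle y^*,\Gamma_t(z)[h,h]\rangle|+\|h\|^q\Big).
$$

\noindent Then there is a set $V$, with $\B\subseteq V\subseteq(1+C\theta^{q/(q-2)})\B\subseteq2\B$, such that
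$$
z\pm h\in V\quad\Longrightarrow\quad z\in V\ \text{ and }\ F(z)+R(z,h)\in F(V)\ \text{ for all }R\in\mathcal R .
$$
\end{proposition}

\begin{proof}
Put $\delta_j=K\theta2^{-j}$ for $j\ge0$. The constant $K$ is fixed in Step 2 and depends only on $\X,q,\gamma,\alpha$. We require $2\kappa K\theta_0\le1$, so that $\kappa\delta_{j-1}\le2^{-j}$ for $j\ge1$.

\smallskip
{\em Step 1: the construction.} A {\em state} is a finitely supported sequence $(r^j)_{j\ge0}$ in $\X$ such that $\|r^0\|\le1$ and $\|r^j\|\le\kappa\delta_{j-1}$ for $j\ge1$. Its partial sums $x^j=r^0+\dots+r^j$ lie in $2\B$. Its total sum is called its {\em position}.

Consider a complete binary tree of depth $n$. Each leaf carries a point $x\in\B$ and receives the state $(x,0,0,\dots)$. Each inner node either is {\em plain} or carries some $R\in\mathcal R$. States are assigned from the leaves towards the root. Suppose the children of a node have positions $z\pm h$. Let $(\bar r^j)$ be the average of their states, with partial sums $\bar x^j$. A plain node receives this average.

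At a node carrying $R$, put $y=F(z)+R(z,h)$. If $\|F(\bar x^j)-y\|\le\delta_j$ for all $j$, then $F(z)=y$, and the node again receives the average. Otherwise, the least $j$ such that
$$
\|F(\bar x^j)-y\|>\delta_j
$$
is called the {\em level} of the node. Step 2 will show that it is never $0$. By minimality and $(i)$, there is then $x\in F^{-1}(y)$ with $\|x-\bar x^{j-1}\|\le\kappa\delta_{j-1}$. Select $x$ by a choice function fixed in advance, and give the node the state
$$
(\bar r^0,\dots,\bar r^{j-1},\,x-\bar x^{j-1},\,0,0,\dots).
$$
In both cases $F$ maps the position of the node to $y$.

Follow a random branch from the root. Let $r^j_k$, $x^j_k$ and $\xi_k$ be the entries, the partial sums and the position of the state at depth $k$. Let $J_j$ be the schedule of the depths at which the branch meets a node of level at most $j$. By construction:

\noindent(a) if $k\notin J_j$, then $\E_kr^m_{k+1}=r^m_k$ for all $m\le j$;

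\noindent(b) if $k\in J_j$ or $k=n$, then $x^j_k=\xi_k$.

\smallskip
{\em Step 2: counting the updates.} We prove by induction on $n$ that no node has level $0$ and that
\begin{equation}\label{count}
|J_j|\le2^{jq/2}w\quad(j\ge1),\qquad\text{where }w=1-\|r^0_0\|^q .
\end{equation}
This is trivial for $n=0$. Assume it for the two subtrees of the root. Give the root, provisionally, the averaged state. By convexity of $\|\cdot\|^q$, the number $w$ is at least the mean of the corresponding numbers for the subtrees. So the provisional process $\xi$ is layered, with schedules $J_j\setminus\{0\}$. The lemmas of Section \ref{sec:2} apply to it, with an arbitrary schedule $S$.

Fix $j\ge0$ and take $S=J_j$, which contains $0$ if the root has level at most $j$. Let $R_k$ be the value $R(z,h)$ at the node of depth $k$, with $R_k=0$ at plain nodes. Put $y_k=F(z_k)+R_k$. Then $F(\xi_k)=y_k$ for $1\le k<n$, and for all $k<n$,
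$$
\E_kF(\xi_{k+1})-y_k=v_k,\qquad\text{where }v_k=\Delta F(z_k,d_k)-R_k .
$$
For $i\in S$, properties (a) and (b) give $\bar x^j_i=\E_ix^j_{i+1}=\E_i\xi_{i^+}$. Therefore
\begin{equation}\label{split}
F(\bar x^j_i)-y_i=\big[F(\E_i\xi_{i^+})-\E_iF(\xi_{i^+})\big]+\E_i\sum_{i\le k<i^+}v_k .
\end{equation}
By $(ii)$, the bracket has norm at most
$$
\tfrac12\theta\,\E_i\|\xi_{i^+}-\E_i\xi_{i^+}\|^2\le2\theta\,\E_i\|\xi_{i^+}-\xi_i\|^2 .
$$
If the node at depth $i$ has level exactly $j$, choose a unit functional $y_i^*$, depending only on that node, whose value on the left-hand side of \eqref{split} exceeds $\delta_j$. For the other $i\in S$ put $y^*_i=0$. Apply $y_i^*$ to \eqref{split}, sum over $i\in S$ and take expectations.

The brackets are estimated by Lemma \ref{lem:var}. By \eqref{taylor} and $(iii)$,
\begin{align*}
|\langle y_i^*,v_k\rangle|\le{}&\tfrac12|\langle y_i^*,\D^2F(z_k)[d_k,d_k]\rangle|\\
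&+\theta\sup_t|\langle y^*_i,\Gamma_t(z_k)[d_k,d_k]\rangle|+C\theta\|d_k\|^q .
\end{align*}
Lemma \ref{lem:key} handles the first two terms, through the curves $y_i^*\circ\D^2F/\theta$ and $y_i^*\circ\Gamma_t$. Lemma \ref{lem:var} handles the third. With $J_{-1}=\varnothing$, we obtain
\begin{equation}\label{rec}
\delta_j\big(|J_j|-|J_{j-1}|\big)\le C_1\theta\,(|J_j|+w)^{1-2/q}w^{2/q},
\end{equation}
where $C_1$ depends only on $\X,q,\gamma,\alpha$. Fix $K=4C_1$.

If the root had level $0$, then $|J_0|=1$, and \eqref{rec} would give $K\le2C_1$. So $J_0=\varnothing$. If $w=0$, then \eqref{rec} shows that all $J_j$ are empty. Otherwise put $a_j=1+|J_j|/w$, so that
$$
a_0=1,\qquad a_j-a_{j-1}\le\tfrac14\,2^ja_j^{1-2/q}.
$$
Suppose that $j$ is the first index with $a_j>2^{jq/2}$. Then $a_{j-1}\le a_j/2$ and $2^j<a_j^{2/q}$, whence $a_j/2\le a_j/4$, which is impossible. This proves \eqref{count}. The root now receives its final state, which has the same entry $r^0_0$.

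\smallskip
{\em Step 3: the position of the root.} For $j\ge1$, the process $r^j$ is a martingale up to the first element of $J_j\cup\{n\}$, and $r^j_n=0$. Hence $\|r^j_0\|\le\kappa\delta_{j-1}\min(1,|J_j|)$. By \eqref{count} and Young's inequality,
\begin{align*}
\|\xi_0\|&\le(1-w)^{1/q}+2\kappa K\theta\sum_{j\ge1}2^{-j}\min(1,2^{jq/2}w)\\
&\le1-w/q+C\theta w^{2/q}\le1+C\theta^{q/(q-2)} .
\end{align*}
Here $C$ may also depend on $\kappa$. Decrease $\theta_0$ so that the last quantity is at most $2$.

Let $V$ be the set of the positions of the roots of all trees. It contains $\B$. Joining a tree to a copy of itself by a plain node increases its depth and preserves the state of the root. So any two points of $V$ come from trees of equal depth. Joining these by a plain node, or by a node carrying $R$, proves the required implication.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\X$ and $\Y$ be Banach spaces, let $\Omega\subseteq\X$ be open, let $x_0\in\Omega$ and $f:\Omega\to\Y$. Suppose that:

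\noindent$(i)$ $\X$ satisfies $({\rm H}_q)$;

\noindent$(ii)$ $f$ is of class $\C^s$ near $x_0$ for some $s>q$, and $\D f(x_0)$ is onto.

\noindent Then there are $\epsilon_0,C>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, there is a closed convex set $K_\epsilon\subseteq\Omega$ with
\begin{equation}\label{sandwich}
\ball{x_0}{\epsilon}\subseteq K_\epsilon\subseteq\ball{x_0}{\epsilon\big(1+C\epsilon^{q/(q-2)}\big)},
\end{equation}
whose image $f(K_\epsilon)$ is closed and convex. Moreover, for all $x_1,x_2\in K_\epsilon$,
\begin{equation}\label{rotund}
\ball{\frac{f(x_1)+f(x_2)}{2}}{\epsilon^{2-q}\Big\|\frac{x_1-x_2}{2}\Big\|^q}\subseteq f(K_\epsilon).
\end{equation}
\end{theorem}

\begin{proof}
Assume $x_0=0$ and $f(0)=0$. Choose exponents as in \eqref{exponents} with $\gamma\le s-2$, and put $F(x)=f(\epsilon x)/\epsilon$. Constants may now depend on $f$, but not on $\epsilon$.

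By the Lyusternik--Graves theorem \cite[Theorem 1.57]{Mord06}, there is $\mu>0$ such that ${\rm dist}(x,f^{-1}(y))\le\mu\|y-f(x)\|$ for all $x$ and $y$ near the origins. So, for small $\epsilon$, hypothesis $(i)$ of Proposition \ref{pro:hull} holds with $\kappa=2\mu+1$. Also $\|\D^2F\|_\gamma\le C\epsilon$. Let $\mathcal R$ consist of the mappings
$$
R_e(z,h)=\Delta F(z,h)+\epsilon\|h\|^qe,\qquad e\in\Y,\ \|e\|\le1 .
$$
By \eqref{taylor}, hypotheses $(ii)$ and $(iii)$ hold with $\theta=C\epsilon$ and the constant curve $\D^2F/\theta$. Let $V$ be the resulting set, and put $K=\cl V$ and $D=\cl F(V)$. Both are closed and midpoint convex, hence convex. By continuity, $F(K)\subseteq D$ and
\begin{equation}\label{rot2}
\ball{\tfrac12(F(x_1)+F(x_2))}{\epsilon\|\tfrac12(x_1-x_2)\|^q}\subseteq D,\qquad x_1,x_2\in K .
\end{equation}
All assertions follow, with $K_\epsilon=\epsilon K$, once we prove that $D\subseteq F(K)$. Note that $0\in\inte D$, by hypothesis $(i)$ of the proposition.

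Let $y\in\inte D$. Then $y=\lambda y'$ for some $y'\in D$ and $0<\lambda<1$. Choose $x\in V$ with $\|F(x)-y'\|\le(1-\lambda)/(4\kappa)$. The mapping $F-\D f(0)$ vanishes at $0$ and is $C\epsilon$-Lipschitz on $2\B$. Therefore, if $\epsilon_0$ is small,
$$
\|F(\lambda x)-\lambda F(x)\|\le4C\epsilon(1-\lambda)\le(1-\lambda)/(4\kappa).
$$
Thus $\|y-F(\lambda x)\|\le(1-\lambda)/(2\kappa)$. So $y=F(x')$ for some $x'\in\lambda x+(1-\lambda)\B\subseteq K$.

Let $y\in\bd D$. Take a unit functional $y^*$ attaining its maximum over $D$ at $y$, and points $x_m\in V$ with $F(x_m)\to y$. By \eqref{rot2},
$$
\epsilon\|\tfrac12(x_m-x_l)\|^q\le\big\langle y^*,y-\tfrac12(F(x_m)+F(x_l))\big\rangle\longrightarrow0\qquad(m,l\to\infty).
$$
So $(x_m)$ converges to some $x\in K$, and $F(x)=y$.
\end{proof}

The shape of $K_\epsilon$ may depend on $\epsilon$. For submersions, an additional $1-2/q$ derivatives remove this dependence.

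\begin{theorem}\label{thm:norm}
In the setting of Theorem \ref{thm:main}, suppose also that $\X$ is UMD, that $\ker\D f(x_0)$ is complemented, and that $s>q+1-2/q$. Then for every $\eta>0$ there are $\epsilon_0>0$ and an equivalent norm, with unit ball $K$, such that $\B\subseteq K\subseteq(1+\eta)\B$ and $f(x_0+\epsilon K)$ is closed and convex for all $\epsilon\in[0,\epsilon_0]$.
\end{theorem}

\begin{proof}
Assume $x_0=0$ and $f(0)=0$, and choose exponents as in \eqref{exponents} with $\gamma+\alpha\le s-2$. Let $E$ be a bounded right inverse of $A=\D f(0)$, and put $H(x)=x+E(f(x)-Ax)$. Then $f=A\circ H$, and near $0$ the mapping $H$ is bi-Lipschitz with a ${\rm C}^{1,1}$ inverse. For small $z$ and $h$ define
$$
m(z,h)=H^{-1}\big(H(z)+\Delta H(z,h)\big).
$$
Expanding $\Delta H$ as in \eqref{taylor}, and $H^{-1}$ to first order, we get
$$
m(z,h)=z+\Gamma(z)[h,h]+O(\|h\|^q),\qquad\Gamma(z)=\tfrac12\D H(z)^{-1}\D^2H(z),
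$$
where $\Gamma$ is of class $\C^{\gamma+\alpha}$. For $0<|\tau|\le\epsilon_0$ put
$$
R_\tau(z,h)=m(\tau z,\tau h)/\tau-z=\tau\Gamma(\tau z)[h,h]+O(\epsilon_0\|h\|^q).
$$
By Lemma \ref{lem:dil}, the curve $t\mapsto\Gamma(t\epsilon_0\,\cdot)/C$ is admissible, with $C$ independent of small $\epsilon_0$. So Proposition \ref{pro:hull} applies to the family $(R_\tau)$, with $F$ the identity of $\X$, $\kappa=1$ and $\theta=C\epsilon_0$. It gives a set $V$ which, together with $z\pm h$, contains $z$ and all the points $z+R_\tau(z,h)$.

Since $R_{-\tau}(-z,-h)=-R_\tau(z,h)$, the set $-V$ has the same property. So does $K=\cl(V\cap-V)$, by continuity. Thus $K$ is symmetric and convex, and $\B\subseteq K\subseteq(1+\eta)\B$ if $\epsilon_0$ is small. For $0<\epsilon\le\epsilon_0$ the set $H(\epsilon K)$ is closed, bounded and midpoint convex. Hence it is convex and weakly compact, and so is its linear image $f(\epsilon K)$.
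\end{proof}

Neither order of smoothness can be lowered.

\begin{theorem}\label{thm:sharp}
Let $2<p<4$, and let $\X$ contain a complemented copy of $\ell^p$. In each of the following cases there is a diffeomorphism $f$ of $\X$, of class $\C^s$ on every ball, with $f(0)=0$ and $\D f(0)$ the identity, which has the stated property.

\noindent$(a)$ For $s=p$: no bounded convex neighbourhood of $0$ has a convex image.

\noindent$(b)$ For $2\le s<p+1-2/p$: there is no bounded convex neighbourhood $K$ of $0$ such that $f(tK)$ is convex for all small $t>0$.
\end{theorem}

\begin{proof}
Write $\X$ isomorphically as $\R\times\ell^p\times\X_1$ and look for $f(u,z,x')=(u+\psi(z),z,x')$. Let $T=\{1\}$ in case $(a)$ and $T=(0,1]$ in case $(b)$. After rescaling, we have to exclude a bounded convex neighbourhood $K$ of $0$ such that $f(tK)$ is convex for all $t\in T$.

Given such a $K$, the function $b(z)=\sup\{u:(u,z,0)\in K\}$ is bounded and concave on some ball $r\B$. For $t\in T$ the function $b+\psi(t\,\cdot)/t$ is concave too, since it is obtained in the same way from $f(tK)/t$. Hence $\max\{0,\Delta\psi(tz,th)\}\le-\Delta b(z,h)$. Telescoping shows that every martingale $M$ in $r\B$, with increments $e_k$, satisfies
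\begin{equation}\label{obstruction}
\Sigma(\psi,M):=\E\sum_k\sup_{t\in T}\max\{0,\Delta\psi(tM_k,te_k)\}\le2\sup_{r\B}|b| .
\end{equation}

It suffices to find functions $\phi$ on finite-dimensional $\ell^p$ spaces, and martingales $M$ in $3\B$, with the following properties: $\phi(0)=0$ and $\D\phi(0)=0$; the $\C^s$ norm of $\phi$ on $\rho\B$ is at most $C(1+\rho)^5$ for all $\rho$, with a uniform $C$; and $\Sigma(\phi,M)$ is arbitrarily large. Indeed, choose pairs with $\Sigma(\phi_\nu,M^\nu)\ge4^\nu$, split $\ell^p$ into blocks of the corresponding dimensions, and put
$$
\psi(z)=\sum_{\nu\ge1}2^{-\nu}\phi_\nu(\nu z_\nu),
$$
where $z_\nu$ is the $\nu$-th block of $z$. The series converges in $\C^s$ on every ball. The martingale $M^\nu/\nu$, placed in the $\nu$-th block, has $\Sigma(\psi,M^\nu/\nu)\ge2^\nu$. This contradicts \eqref{obstruction} for large $\nu$.

Below, to {\em reveal} a coordinate means to change it from $0$ to an independent random sign, multiplied by a given size. The size is $1$ unless stated otherwise.

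\smallskip
$(a)$ Let $N=2^n$, and give $z=(x,y)\in\R^N\times\R^N$ the norm defined by $\|z\|^p=N^{-1}\sum_k(|x_k|^p+|y_k|^p)$. Let $I$ range over the dyadic subintervals of $\{1,\dots,N\}$ with $\#I\ge2$. Denote the left and right halves of $I$ by $I'$ and $I''$, and the average over $I$ by $\langle\cdot\rangle_I$. Fix smooth compactly supported functions as follows: $\chi_1\ge0$ is supported in $(1/2,2)$ and $\chi_1(1)=1$; $\chi_2\ge0$ is supported in $(-1,1/8)$ and equals $1$ on $[0,1/16]$; and $\chi_3(t)=t$ on $[0,1]$. Put
$$
\phi=\frac1N\sum_I\#I\,\omega_I,\qquad\omega_I(z)=\chi_1(\langle x^2\rangle_{I'})\,\chi_2(\langle x^2\rangle_{I''})\,\chi_3(\langle y^2\rangle_{I''}).
$$
This function vanishes near $0$. Let $M$ start at $0$ and reveal $y_1,x_1,y_2,x_2,\dots$ in this order. At the step revealing $y_k$, every $I$ makes a nonnegative contribution to $\Delta\phi$. The contribution equals $2/N$ if $\#I\ge32$ and $k$ lies in the first sixteenth of $I''$. For each of the $n-4$ possible lengths there are $N/32$ such indices $k$. Hence $\Sigma(\phi,M)\ge(n-4)/16$.

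It remains to bound the $\C^p$ norm. Let $|z|_I=\langle x^2+y^2\rangle_I^{1/2}$. Each factor of $\omega_I$ is a fixed compactly supported smooth function of the square of a Euclidean seminorm dominated by $\sqrt2\,|\cdot|_I$. Therefore
$$
|\D^j\omega_I(z)[h_1,\dots,h_j]|\le C_j|h_1|_I\cdots|h_j|_I .
$$
Call $I$ {\em active} at $z$ if $\langle x^2\rangle_{I'}>1/2$ and $\langle x^2\rangle_{I''}<1/8$. If $I$ is not active, $\omega_I$ vanishes near $z$. An active interval $J$ has $\langle x^2\rangle_J>1/4$. So, for active $I$, the maximal active intervals contained in $I''$ cover at most half of $I''$. Let $E_I$ be the rest of $I''$. The sets $E_I$ are pairwise disjoint, and $\#E_I\ge\#I/4$.

Put $h^*(k)=\max_{I\ni k}|h|_I$. For $a\ge0$ with $j+a\le p$, we obtain
\begin{align*}
\frac1N\sum_{I\text{ active at }z}\#I\,|u|_I^a\prod_{i=1}^j|h_i|_I&\le\frac4N\sum_ku^*(k)^a\prod_{i=1}^jh_i^*(k)\\
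&\le C\|u\|^a\prod_{i=1}^j\|h_i\| ,
\end{align*}
by H\"older's inequality and Doob's maximal inequality in $L^{p/2}$. Write $p=m+a$ with $m$ an integer and $0<a\le1$. The estimate with exponent $0$ in place of $a$ bounds the derivatives of $\phi$ up to order $m$. Further,
$$
|(\D^m\omega_I(z+u)-\D^m\omega_I(z))[h_1,\dots,h_m]|\le C|u|_I^a\prod_i|h_i|_I,
$$
and the left-hand side vanishes unless $I$ is active at $z$ or at $z+u$. Applying the estimate at both points bounds the $a$-H\"older constant of $\D^m\phi$, independently of $N$.

\smallskip
$(b)$ Let $L\ge2$ be an integer and $n=\lceil L^p\rceil$. Use a real variable $\tau$ and coordinates $z=(x_0,\dots,x_n,(y_{im}))$, where $1\le i\le n$ and $1\le m\le L$, with the usual $\ell^p$ norm. Fix a smooth $\chi:\R\to[0,1]$ supported in $(-1/2,1/2)$ with $\chi(0)=1$, and a smooth compactly supported $\sigma$ with $\sigma(y)=y^2$ on $[-1,1]$. Put $\omega_i=(1-\chi(x_{i-1}))\chi(x_i)$ and
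$$
\Psi(\tau,z)=\chi\Big(\sum_{i=1}^n\omega_i^5-1\Big)\sum_{i=1}^n\omega_i^5\sum_{m=1}^L\chi(\tau-m)\sigma(y_{im}).
$$
We claim that the derivatives of $\Psi$ up to order $5$ are bounded independently of $L$. Only the region $\sum_i\omega_i^5<2$ matters, and for each $\tau$ at most one $m$ contributes. Consider the $i$-th term of either sum over $i$. Any of its derivatives of total order at most $5$, and of order $j$ in $z$, is bounded by $C\omega_i^{5-j}\prod_{l=1}^j\|h_l^{(i)}\|$. Here $h^{(i)}$ is the part of the direction $h$ in the coordinates $x_{i-1},x_i,y_{i1},\dots,y_{iL}$. By H\"older's inequality, the sum of these bounds over $i$ is at most $C\prod_l\|h_l\|$. For $j\ge p$ this uses $\ell^p\subseteq\ell^j$, and for $j<p$ it uses $(5-j)p/(p-j)\ge5$. The claim follows from the product and chain rules.

Define $\phi(v,z)=L^{-s}\Psi(2Lv-L,Lz/v)$ for $v>0$, and $\phi=0$ for $v\le0$. This function vanishes unless $1/2<v<2$. On $\rho\B$ its derivative of order $j\le5$ is bounded by $CL^{j-s}(1+\rho)^5$. As $s<5$, interpolation between two consecutive orders gives the required $\C^s$ bound.

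Let $\zeta$ start at $0$ and reveal $x_0$, and then, for $i=1,\dots,n$, the coordinates $y_{i1},\dots,y_{iL}$ with size $L^{-1/p}$, followed by $x_i$. Then $\|\zeta_k\|\le(2n+1)^{1/p}\le2L$, so $M=(1,\zeta/L)$ stays in $3\B$. When $y_{im}$ is revealed, $\omega_i=1$ and all other $\omega_{i'}$ vanish. For $t=(L+m)/(2L)$ one has $\phi(tM_k)=L^{-s}\Psi(m,\zeta_k)$, so this step contributes at least $L^{-s-2/p}$. Hence
$$
\Sigma(\phi,M)\ge nL^{1-s-2/p}\ge L^{p+1-2/p-s}\longrightarrow\infty .\qedhere
$$
\end{proof}

Every infinite-dimensional $L^p(\mu)$ contains a complemented copy of $\ell^p$. Theorems \ref{thm:main} and \ref{thm:sharp} therefore give a characterization.

\begin{corollary}
Let $\X=L^p(\mu)$ be infinite-dimensional, with $2<p<4$, and let $s\ge2$. The following are equivalent:

\noindent$(i)$ $s>p$;

\noindent$(ii)$ for every Banach space valued mapping which is $\C^s$ near a point $x_0\in\X$ and has surjective derivative there, $x_0$ has a base of convex neighbourhoods with convex images.
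\end{corollary}

\begin{remark}
(i) The exponent in \eqref{sandwich} is optimal. On $\ell^q$ consider the injective mapping $f(x)=(x_1+x_2^2,x_2,x_3,\dots)$. Suppose that $K\supseteq\epsilon\B$ and that $f(K)$ is convex. Let $t^{q-2}=\epsilon/2<1$. The points $\epsilon(1-t^q,\pm t,0,\dots)$ belong to $K$. The midpoint of their images is $\epsilon(1+t^q,0,\dots)$, which is fixed by $f$. So $K$ contains a point of norm $\epsilon(1+(\epsilon/2)^{q/(q-2)})$.

(ii) For completeness we check that the restriction $q<4$ is needed. The reason is the unboundedness of triangular truncation of the Hilbert matrix (see \cite{KwPe70}). For $p\ge4$, take the space and the martingale of case $(a)$ above, and let
$$
\phi(z)=N^{-1}\sum_{i\ne k}\frac{x_i^2y_k^2}{k-i}.
$$
Hilbert's inequality gives $|\phi(z)|\le\pi\|z\|^4$, while the step revealing $y_k$ has $\Delta\phi\ge N^{-1}\log k$. The same gluing produces a polynomial diffeomorphism of $\ell^p$ under which no bounded convex neighbourhood of $0$ has a convex image.

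(iii) We do not settle the endpoint $s=q+1-2/q$ in Theorem \ref{thm:norm}. Nor do we know whether that theorem, like Theorem \ref{thm:main}, holds without a complemented kernel.
\end{remark}

\section{Applications to optimization}\label{sec:4}

Following \cite{Poly01,Uder13}, consider the problem
$$
\min\varphi(x)\quad\text{subject to}\quad g(x)\in Q,\leqno(\mathcal P)
$$
where $Q\subseteq\Y$ is closed and convex. Its Lagrangian is ${\rm L}(\lambda;x)=\varphi(x)+\langle\lambda,g(x)\rangle$, and ${\rm N}(y,Q)$ denotes the normal cone to $Q$ at $y$. The separation argument of \cite[Theorem 4.2]{Uder13} now becomes available on $L^q$ and $W^{m,q}$ for $2<q<4$, and \eqref{rotund} adds a growth estimate.

\begin{theorem}
Let $x_0$ be feasible for $(\mathcal P)$. Suppose that:

\noindent$(i)$ $\X$ satisfies $({\rm H}_q)$;

\noindent$(ii)$ $f=(\varphi,g)$ is of class $\C^s$ near $x_0$ for some $s>q$, and $\D f(x_0)$ maps onto $\R\times\Y$.

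\noindent Give $\R\times\Y$ the sum norm, and let $K_\epsilon$ be as in Theorem \ref{thm:main}. Then the restriction of $(\mathcal P)$ to $K_\epsilon$ has a unique solution $x_\epsilon$, and there is $\lambda_\epsilon\in{\rm N}(g(x_\epsilon),Q)$ such that
$$
{\rm L}(\lambda_\epsilon;x)\ge{\rm L}(\lambda_\epsilon;x_\epsilon)+2^{1-q}\epsilon^{2-q}\|x-x_\epsilon\|^q,\qquad x\in K_\epsilon .
$$
Moreover, $\lambda_\epsilon$ is a subgradient at $0$ of the value function
$$
y\mapsto\inf\{\varphi(x):\ x\in K_\epsilon,\ g(x)+y\in Q\}.
$$
\end{theorem}

\begin{proof}
The space $\R\times\Y$ is isomorphic to a quotient of $\X$, so it is reflexive. Hence the closed bounded convex set $D=f(K_\epsilon)$ is weakly compact. The first coordinate attains its minimum over $D\cap(\R\times Q)$ at some point $f(x_\epsilon)$ with $x_\epsilon\in K_\epsilon$.

The convex set $Z=(-\infty,\varphi(x_\epsilon)]\times Q$ contains $f(x_\epsilon)$ and misses $\inte D$, while $f(x_0)\in\inte D$. By separation, some nonzero functional $(\rho,\lambda_\epsilon)$ attains at $f(x_\epsilon)$ both its minimum over $D$ and its maximum over $Z$. The latter property gives $\rho\ge0$ and $\lambda_\epsilon\in{\rm N}(g(x_\epsilon),Q)$. If $\rho=0$, then $g(x_0)\in Q$ shows that the minimum over $D$ is also attained at the interior point $f(x_0)$, which is impossible. So we may take $\rho=1$.

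For $x\in K_\epsilon$, inclusion \eqref{rotund} shows that $D$ contains
$$
\tfrac12\big(f(x)+f(x_\epsilon)\big)-\big(2^{-q}\epsilon^{2-q}\|x-x_\epsilon\|^q,\,0\big).
$$
Evaluating $(1,\lambda_\epsilon)$ at this point gives the growth estimate. If in addition $g(x)+y\in Q$, then $\langle\lambda_\epsilon,g(x)+y-g(x_\epsilon)\rangle\le0$, and so
$$
\varphi(x)\ge\varphi(x_\epsilon)+\langle\lambda_\epsilon,y\rangle+2^{1-q}\epsilon^{2-q}\|x-x_\epsilon\|^q .
$$
This proves the subgradient inequality and, for $y=0$, the uniqueness of $x_\epsilon$.
\end{proof}

\end{document}
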